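\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HRule}{\vspace{0.05in}\hrule\vspace{0.05in}}
\allowdisplaybreaks

\begin{document}

\title{Constant-Overhead MAC Scheduling for Multi-radio Networks with Long-Run Queue Bounds Independent of Degree and Number of Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed scheduling in a synchronous wireless network with $M$ frequency bands, $K$ radios per node and $H$ single-hop pairs. Rates and interference graphs depend on the band, and arrivals are i.i.d.\ over time with unknown means. Chatterjee, Deb, Nagaraj and Srinivasan obtained total queue length $\bO(MH/\epsilon)$ at slack $\epsilon$, with $\bO(\log^2\Delta)$ control mini-slots per slot and a throughput loss factor of at least $5\beta$. Here $\Delta$ is the maximum degree and $\beta$ is the interference degree. We improve all three guarantees, on arbitrary graphs, with a scheduler that uses shared random seeds. For any fixed $0<\eta\le1/2$: {\em (i)} the number of mini-slots is a constant; {\em (ii)} the loss factor is $\mu/(1-\eta)$, where $\mu\le\beta+\min\{2,(1+2/\beta)(e/\beta)^{K-1}\}$; and {\em (iii)} for bounded link rates and arrival second moments, every queue has long-run mean $\bO(1/\epsilon)$. For $\beta\ge3$, $\mu$ is below the factor $\beta+2$ of Lin and Rasool. If links have unit rate, arrivals are bounded and independent across pairs, and each node receives from $\bO(K)$ pairs, then every pair has long-run mean packet delay $\bO(1)$. A simple example shows that no policy can offer this with a loss factor below $\beta$. The results are asymptotic and the constants are large.
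\end{abstract}

\section{Introduction}

A frequency-agile radio can move quickly between widely separated bands. When nodes have several such radios, the MAC must decide which pairs transmit, on which bands and with which radios. Two features make this harder than single-band scheduling:
\begin{enumerate}
\item Bands are not interchangeable. Each has its own rates and its own interference graph, so the right division of a pair's traffic among bands depends on the traffic of other pairs.
\item Bands compete for the same radios. A node listens to only $K$ of the $M$ bands at a time, and this restricts control messages as well as data.
\end{enumerate}

Chatterjee, Deb, Nagaraj and Srinivasan~\cite{cdns} proposed the {\sf MAXIMAL-GAIN} scheduler for this setting. Their main theorem states that it uses $\bO(\log^2\Delta)$ RTS--CTS mini-slots per slot, and that its long-run mean total queue length is $\bO(MH/\epsilon)$ whenever $\lambda+\epsilon\one\in\Lambda/\mu_{\rm MG}$. Here $\lambda$ is the vector of arrival rates, $\Lambda$ is the stability region, and
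\[\mu_{\rm MG}=\beta(3+2\kappa_1),\]
where $\kappa_1\ge1$ is the largest size of an independent set in a two-hop neighborhood in the lowest band.

{\bf Design goal:} We want to remove the degree from the overhead, the number of bands from the queue bound, and $\kappa_1$ from the throughput. Where possible we also want more than a total queue length of $\bO(H)$. In a dense network a pair may have rate of order $1/\Delta$, and a queue of constant length then means a delay of order $\Delta$. Constant {\em delay} requires a queue of length $\bO(\lambda_h)$ at each pair $h$.

{\bf Our approach:} We separate two time scales. A slow local rule adjusts how each pair divides its traffic among bands. A fast procedure assigns packets to slots in windows of constant length. In the fast procedure the bands first negotiate as if radios were unlimited, and we arrange for these negotiations to be independent. A node is then seldom asked for more than $K$ radios in one slot, so the radio constraint costs little throughput. Packets that fail pass through a cascade of longer windows, in which the failure probability falls faster than the window length grows.

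\subsection{Our Contributions}

We give a scheduler, {\sf CASCADE}, for synchronous networks with single-hop traffic that is i.i.d.\ over time. It has the following properties for any fixed margin $0<\eta\le1/2$.

\begin{enumerate}
\item {\em Constant overhead, and no factor $M$ in the queues:} The number of mini-slots does not depend on $H$, $M$, $K$ or $\Delta$, with collisions of control messages taken into account. For bounded rates and arrival second moments, each queue has long-run mean $\bO(1/\epsilon)$. Arrivals may be dependent across pairs.

\item {\em Throughput factor close to $\beta$:} The loss factor is $\mu/(1-\eta)$, with $\mu$ given in~\eqref{eq:mu}. Always $\mu\le\beta+2$. For $\beta\ge3$ the inequality is strict, and $\mu-\beta$ decays exponentially in $K$.

\item {\em Constant delay for every pair:} With unit rates, independent bounded arrivals and $\bO(K)$ incoming pairs per node, the long-run mean delay has a bound independent of $H$, $M$, $K$, $\Delta$ and $\beta$. No such bound is possible with a factor below $\beta$.
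\end{enumerate}

\section{Related Work}

Max-weight scheduling is throughput optimal~\cite{te}, but full throughput, polynomial queues and polynomial computation are incompatible on general graphs under standard complexity assumptions~\cite{stt}. On one band, maximal scheduling achieves the factor $\beta$~\cite{ckls}. Neely~\cite{neely} showed that its network-average delay is independent of the network size under suitable traffic assumptions, taking a maximal schedule in every slot as given. Gupta, Lin and Srikant~\cite{gls} approach the throughput of maximal scheduling with a constant number of contention mini-slots, using the queue lengths of neighboring links.

Higher throughput is possible on special topologies. See~\cite{sbs} for constant overhead under primary interference, and~\cite{ss,lm} for size-independent queue or delay bounds on single-band networks with geometric structure. For heterogeneous bands on arbitrary graphs, Lin and Rasool~\cite{lr} obtained the factor $\beta+2$ by splitting traffic among bands and then scheduling maximally. This is the best factor we know of for a low-complexity distributed algorithm in that setting, leaving aside CSMA schemes whose queue bounds are exponential.

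We use several existing ideas. Splitting traffic before scheduling it follows~\cite{lr}. Passing failed packets up a tree of growing windows is due to Goldberg, MacKenzie, Paterson and Srinivasan~\cite{gmps}, who obtained constant expected delay on a single shared channel. Kesselheim~\cite{kess} used frames, weighted interference loads and a clean-up phase in general networks, with latency polylogarithmic in the network size. Our slot negotiation is the random color trial of~\cite{joh}, our slow update is a relaxation method for linear inequalities~\cite{agmon}, and coordination through shared seeds appears in~\cite{seedex,cdns}. We add the independent negotiation of bands, which gives the factor below $\beta+2$, and an analysis of the cascade on arbitrary multi-band graphs with $K$ radios per node.

\section{Preliminaries}

\subsection{Network Model}

We use the model of~\cite{cdns}. Band $j\in\{1,\dots,M\}$ has a graph $G_j$ of maximum degree at most $\Delta$ on a common set of nodes. A {\em link} is an ordered pair (tail, head) of nodes together with a band in which they are adjacent. Traffic flows on $H$ ordered pairs called {\em hops}. Hop $h$ has a nonempty set $L_h$ of links, and link $l$ carries $r_l\in\{1,\dots,r\}$ packets per slot.

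The arrival vectors $(A_h(t))_h$, $t=0,1,\dots$, are i.i.d., with nonnegative integer entries. Write $\lambda_h=\Ex A_h(t)$ and $\sigma_h^2=\Ex A_h(t)^2<\infty$. The system starts empty, and $q_h(t)$ counts all undelivered packets of hop $h$ at the start of slot $t$.

\subsubsection*{Interference model}
Two links of band $j$ interfere if an end of one equals, or is adjacent in $G_j$ to, an end of the other. Let $I_l$ be the set of links that interfere with $l$, including $l$. A {\em schedule} is a set of pairwise non-interfering links with at most $K$ links at each node.

\begin{definition}[Interference degree and stability region]
The interference degree $\beta$ is the largest number of pairwise non-interfering links in any $I_l$. The region $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the vectors $(\sum_{l\in S\cap L_h}r_l)_h$, where $S$ ranges over schedules.
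\end{definition}

\begin{definition}[Direct and paced hops]
The designer may declare a set of hops {\em direct}, provided that for some integers $a,d\ge1$:
\begin{itemize}
\item[(D1)] their arrival processes are mutually independent, with $A_h(t)\le a$;
\item[(D2)] their links have rate $1$;
\item[(D3)] each node is the head of at most $dK$ of them.
\end{itemize}
All other hops are {\em paced}. The set of direct hops may be empty, in which case $a=d=1$.
\end{definition}

\subsection{Scheduling Problem}

A slot consists of $m$ mini-slots and a data phase. Each radio is tuned to one band in each of these. A mini-slot holds one RTS--CTS exchange, which is subject to the same interference constraint as data. Thus an exchange on $l$ succeeds exactly when the head answers with a radio on that band and no other exchange is started on a link of $I_l$. Both ends learn of a success. We use neither carrier sensing nor overhearing.

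As in~\cite{cdns}, there is a one-time initialization. Nodes learn their two-hop neighborhoods, a link coloring and the parameters of Section~\ref{sec:alg}. The two ends of each hop share a random seed, and one further seed is public. We treat seeds as sources of independent random numbers. The nodes do not know $\lambda$.

The problem is to keep $m$ and the queues small on as large a part of $\Lambda$ as possible.

\section{Synchronous {\sf CASCADE}}
\label{sec:alg}

The algorithm has two design parameters, $0<\eta\le1/2$ and $0<\epsilon\le1$. Define
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu&=\beta+\min\{2,(\beta+2)\phi\},\\
\phi&=\begin{cases}e^{K-1}\beta^{-K}&\text{if }K<M,\\0&\text{if }K\ge M.\end{cases}
\end{aligned}
\end{equation}
Note that $\mu<\beta+2$ implies $K\ge M$ or $\beta\ge3$. Put
\[\xi=\frac{\eta}{1000},\quad \alpha=1-\frac\eta4,\quad \rho=\frac{\alpha(\beta+2)}{\mu}\le3 .\]

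\subsection{Intuition and Algorithm Overview}

At a fraction $1/\mu$ of capacity, traffic can be split so that each $I_l$ needs at most $\beta/\mu$ transmissions per slot and each node needs at most $K/\mu$. Resolving interference alone then takes a share $\beta/\mu$ of the slots. Resolving interference and radios together takes a share $(\beta+2)/\mu$. We apply the first method, lose a fraction of about $\phi$ to radio shortages, and apply the second method to what is lost. The total share is $(\beta+(\beta+2)\phi)/\mu$, which explains~\eqref{eq:mu}.

{\bf Windows and epochs:} Let
\[W_0=\lceil(ad/\xi)^3\rceil,\qquad W_k=W_{k-1}^4 .\]
The {\em level-$k$ windows} are the consecutive blocks of $W_k$ slots. Let $D=\bO((M\Delta)^3)$ bound the number of links with an end within distance two of any given node in $\bigcup_jG_j$. Color the links greedily with $D$ colors, so that distinct links that interfere or share a node get different colors. The top level $k_*$ is the least $k\ge1$ with $W_k\ge8aMKrD^2/\xi$. Its windows, of length $W_*=W_{k_*}$, are called {\em epochs}.

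In each epoch, hop $h$ has a rate estimate $u_h$ and a probability vector $z_h=(z_l)_{l\in L_h}$, both known to its two ends. Set $y_l=u_hz_l/r_l$ for $l\in L_h$, and $y_l=0$ on links of no hop.

{\bf Jobs:} A job is a request for one transmission. Each packet of a direct hop becomes a job on arrival. Packets of a paced hop wait in an {\em entry queue}. In each slot, each link $l$ of a paced hop creates a job with probability $\min\{1,(1+\eta/4)y_l\}$, independently, using the hop's seed. This job takes as many packets as it can, up to $r_l$, from the entry queue. It stays on link $l$ and contends even if it is empty.

{\bf Levels:} A job tries levels $0,1,\dots,k_*$ until it is delivered. Level $0$ is skipped if $\mu=\beta+2$. At level $k$, all undelivered jobs created in the same level-$k$ window contend together, using the parameters of the epoch of their creation. Their negotiation starts $2(W_0+\dots+W_{k-1})$ slots after the window ends, when all lower levels have finished with it. It lasts $W_k$ slots. Transmissions occupy $S_k$ of the next $W_k$ slots, which we call {\em positions}. A job therefore leaves level $k$ within $4W_k$ slots of its creation.

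A job that fails at every level joins its hop's {\em reserve queue}. Each link color has one data slot in every $W_*$ slots for serving these queues.

{\bf Tickets:} The head of a direct hop must know where to listen without knowing which packets have arrived. For each level-$k$ window, the two ends draw $n_k$ {\em tickets}, each an independent link with law $z_h$. The tail hands these out, in order, to the jobs entering the level. A job left without a ticket fails the level. An unused ticket is {\em idle}. A paced job is its own ticket, since both ends know whether it is still undelivered. Every RTS names its ticket.

\subsection{Dividing Traffic among Bands}

Associate with every link $l$ of a hop, and with every node $v$, the {\em loads}
\begin{equation}\label{eq:loads}
\frac\mu\beta\sum_{l'\in I_l}y_{l'}\qquad\text{and}\qquad\frac\mu K\sum_{l'\ni v}y_{l'} .
\end{equation}
Write the vector of all loads as $Bz$, where the nonnegative matrix $B$ depends on $u$. Let $\gamma=\eta/(12(D\mu Kr)^2)$.

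\HRule
\noindent{\sf BAND SPLIT:} One update per epoch
\HRule
Start from any $z$, and take $u_h=\epsilon$ in epochs $0$ and $1$.

{\em Step 1:} Compute each load to within $\eta/8$. Flag it if the computed value exceeds $1-5\eta/8$. Let $f$ be the $0$--$1$ vector of flags.

{\em Step 2:} For the next epoch, replace $z$ by the Euclidean projection of $z-\gamma B^{\top}f$ onto the product of the hops' probability simplices.

{\em Step 3:} The estimate for epoch $i\ge2$, with $t=(i-1)W_*$, is
\begin{align*}
\hat\lambda_h&=\frac1t\sum_{s<t}\min\{A_h(s),(s+1)^{1/4}\},\\
u_h&=\min\Big\{Kr,\ \frac\epsilon8\Big\lceil\frac{8\hat\lambda_h}\epsilon\Big\rceil+\frac\epsilon2\Big\}.
\end{align*}
\HRule

This needs one mini-slot per slot. By cycling through the colors, every node passes one word to every neighbor in $D$ slots without collisions. Forwarding the rounded values $y_l$ over two steps takes at most $2D^2$ slots, and the same holds for the link flags. The node flags and the next estimates take $2D$ more slots. The total is less than $W_*$. Both ends of a hop then perform Step~2 for that hop.

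\subsection{Assigning Jobs to Slots}

Both procedures below run in rounds. A job becomes {\em placed} at a position when its exchange for that position succeeds. It then repeats the exchange for that position in every later round, so that no interfering job can be placed there. A radio wanted by several tickets in one mini-slot serves the placed job, if there is one, and otherwise serves none of them.

For level $0$ let $n_0=aW_0$, $J=\lceil6adW_0/\xi\rceil$, and
\[S_0=\lceil(\alpha\beta/\mu+3\xi)W_0\rceil,\qquad R_0=\lceil\xi^{-1}\ln\xi^{-1}\rceil .\]

\HRule
\noindent{\sf SEPARATE BANDS:} Level $0$
\HRule
{\em Step 1:} Using the public seed, give each band an independent uniform class in $\{1,\dots,J\}$. Each class has its own $R_0S_0$ mini-slots, one for each round and position.

{\em Step 2:} Each node lists the bands of its incoming tickets and of its outgoing jobs. If at most $K$ of these bands lie in a class, it devotes one radio to each throughout the mini-slots of that class. Such a radio listens and answers whenever it is not otherwise wanted. If more than $K$ lie in the class, the node sits out that class.

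{\em Step 3:} In each of the $R_0$ rounds, each unplaced job whose tail takes part tries a uniformly random position.

{\em Step 4:} Each ticket has an independent uniform rank in $[0,1]$, known to both ends. In the slot of a position, each node keeps the $K$ jobs of lowest rank among its jobs placed there, or all of them if there are fewer. A job kept by both ends is confirmed in one mini-slot and transmitted.
\HRule

Let $\delta_0=\phi+55\xi$ if level $0$ is used, and $\delta_0=1$ otherwise. For $k\ge1$, writing $w=W_{k-1}$, let $\delta_k=W_k^{-5}$ and
\begin{align*}
S_k&=\lceil\delta_{k-1}\rho W_k\rceil+4w^3,&
n_k&=\lceil a(\delta_{k-1}W_k+w^3)\rceil,\\
\theta_k&=\frac{w^3}{2dn_k},&
R_k&=\Big\lceil\frac{21S_k\ln w}{\theta_kw^3}\Big\rceil .
\end{align*}

\HRule
\noindent{\sf JOINT BANDS:} Level $k\ge1$
\HRule
There are $R_k$ rounds, each with one mini-slot per position.

{\em Step 1:} In each round, each unplaced ticket wakes with probability $\theta_k$. If it wakes, it picks a position, a radio of its tail and a radio of its head, uniformly and independently. These choices use the hop's seed.

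{\em Step 2:} In the mini-slot of that position, the ticket claims the chosen radio of its head. If it is not idle, it also claims the chosen radio of its tail and tries an exchange. A placed job keeps its two radios at its position.

{\em Step 3:} After the last round, each placed job is transmitted at its position.
\HRule

The next two lemmas are proved in the Appendix. Call an epoch {\em accurate} if $\lambda_h+\epsilon/4\le u_h\le\lambda_h+\epsilon$ for all $h$. Call it {\em good} if it is accurate and has no flags, and {\em bad} otherwise. Its parameters, and hence its status, are determined by the arrivals before it.

\begin{lemma}\label{lem:learn}
If $\lambda+\epsilon\one\in(1-\eta)\Lambda/\mu$, then the total number of bad epochs has second moment bounded by a polynomial in $H,D,K,r,\max_h\sigma_h,1/\eta$ and $1/\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:fail}
Condition on the history before a good epoch and on the creation of a particular job in it. For a job of a direct hop $h$ created in slot $t$, condition also on $A_h(t)$. Then, for $0\le k\le k_*$, the job is undelivered after level $k$ with probability at most $\delta_k$.
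\end{lemma}

\subsection{Throughput and Delay Guarantee}

\begin{theorem}\label{thm:main}
Consider any network, let $0<\eta\le1/2$ and $0<\epsilon\le1$, and let the direct hops, if any, satisfy (D1)--(D3). {\sf CASCADE} uses $m=\bO((ad/\eta)^8)$ mini-slots per slot and always activates a schedule. Suppose that
\[\lambda+\epsilon\one\in(1-\eta)\,\Lambda/\mu ,\]
with $\mu$ as in~\eqref{eq:mu}. Then the following hold for all $T\ge1$, with $c=\bO((ad/\eta)^{12})$.
\begin{itemize}
\item[(i)] Every paced hop satisfies
\[\frac1T\sum_{t<T}\Ex q_h(t)\le c\Big(r+\frac{\sigma_h^2}{\lambda_h+\epsilon}\Big)+\frac PT .\]
\item[(ii)] Every direct hop satisfies
\[\frac1T\sum_{t<T}\Ex q_h(t)\le c\lambda_h+\frac PT .\]
\end{itemize}
The implied constants are absolute. The number $P$ does not depend on $T$ and is bounded by a polynomial in $H,M,K,\Delta,r,a,d,\max_h\sigma_h,1/\eta$ and $1/\epsilon$.
\end{theorem}

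The proof is in Appendix~\ref{app:main}. By Little's law, Part~(ii) bounds the long-run mean delay of each direct hop by $c$.

\begin{remark}[Relation to {\sf MAXIMAL-GAIN}]
We have $\mu\le\beta+2\le\frac35\mu_{\rm MG}$. Under the hypothesis $\lambda+\epsilon\one\in\Lambda/\mu_{\rm MG}$ of~\cite{cdns}, with $\epsilon\le1$, we may therefore pace every hop and take $\eta=2/5$. Then $m$ and $c$ are absolute constants, and the long-run total queue length is $\bO(rH+\sum_h\sigma_h^2/\epsilon)$.

The slack need not be known for this. The proof works with the larger polytope $\bar\Lambda$ of~\eqref{eq:relax} in place of $\Lambda$. The number $e_*=\max\{x:x\one\in\bar\Lambda/\mu\}$ is the value of a linear program that does not involve the traffic, and $e_*\ge5\epsilon/3$. With $\epsilon'=\min\{1,e_*/5\}\ge\epsilon/3$, convexity gives $\lambda+\epsilon'\one\in\frac45\bar\Lambda/\mu$. Running with parameters $1/5$ and $\epsilon'$ gives the same bound.
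\end{remark}

The following elementary example shows that the throughput factor in Part~(ii) cannot be improved much.

\begin{proposition}\label{prop:lower}
Let $\beta,r\ge1$ and $n\ge\max\{2,r\}$ be integers, and let $1\le\mu'<r\beta$. There is a single-band network with interference degree $\beta$ and $n\beta$ node-disjoint hops of rate $r$, with independent Bernoulli arrivals, such that $\lambda\in\Lambda/\mu'$, $\sum_h\lambda_h=r\beta/\mu'$, and every policy has
\[\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_h\Ex q_h(t)\ge n\Big(1-\frac{\mu'}{r\beta}\Big)-1 .\]
\end{proposition}

With $r=1$, this places the threshold factor for size-independent delay under (D1)--(D3) between $\beta$ and $\mu$. With larger $r$, it shows that (D2) cannot be dropped.

\subsubsection{Performance guarantee for special cases}
\begin{itemize}
\item For $K=1$ and $\beta\ge3$, we have $\mu\le\beta+1+2/\beta$.
\item For $K\ge2$, we have $\mu=\beta+\bO(1/\beta)$.
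\item For $K\ge M$, we have $\mu=\beta$, and the threshold is exact.
\item For $\beta=8$ and $K=1,2,3$, the factor $\mu$ is at most $9.25$, $8.43$ and $8.15$. The factor of~\cite{lr} is $10$, and $\mu_{\rm MG}\ge40$.
\end{itemize}

\subsubsection{Comparison with other algorithms}
A planner who knows $\lambda$ and can decompose $\lambda+\epsilon\one$ into schedules can obtain queues of order $1/\epsilon$ by sampling those schedules. That is a global computation, intractable in general, and it does not give constant delay to hops of low rate. In {\sf CASCADE}, the computation at a node is polynomial in local parameters and does not depend on $H$. On the other hand, {\sf CASCADE} relies on stationary arrival rates more than the queue-driven algorithms of~\cite{cdns,lr} do. Its start-up term $P/T$ depends on the size of the network and on $M$.

\section{Conclusion}

For synchronous networks with single-hop i.i.d.\ traffic, a constant number of mini-slots suffices for long-run queue bounds that depend on neither the degree nor the number of bands, at a throughput factor close to $\beta$. Our constants are far too large for direct use, and we have not treated asynchronous operation. We leave open whether the factor $\beta$ can be approached, with constant delay, for every $K<M$.

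\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first check that the levels fit into the available slots. We then prove Lemmas~\ref{lem:learn} and~\ref{lem:fail}, and finally bound the queues. Throughout, $W_0\ge8\cdot10^9$ and $ad\le W_0^{1/3}$.

\subsection{Overhead and Feasibility}

For $k\ge2$ and $w=W_{k-1}$ we have $\delta_{k-1}W_k=1/w$. Hence $S_k\le5w^3$, $n_k\le2aw^3$ and $R_k\le421\,ad\ln w$. It follows that
\[\sum_{k\ge1}\frac{S_k}{W_k}\le\delta_0\rho+\sum_{k\ge0}\frac5{W_k}\le\delta_0\rho+\xi .\]
The reserve slots take a share $D/W_*\le\xi$. If level $0$ is skipped, then $\delta_0\rho=\alpha$. Otherwise
\[\frac{S_0}{W_0}+\delta_0\rho\le\frac{\alpha\beta}\mu+4\xi+\frac{\alpha(\beta+2)\phi}\mu+165\xi=\alpha+169\xi .\]
In both cases the total share is at most $\alpha+171\xi<1$.

Each $W_k$ divides $W_{k+1}$. We can therefore choose, greedily in increasing $k$, disjoint sets of slots such that the set for level $k$ has period $W_k$ and $S_k$ slots per period. The reserve slots are chosen last. Any $W_k$ consecutive slots then contain exactly $S_k$ positions of level $k$.

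Level $0$ needs at most $JR_0$ mini-slots per slot. Level $1$ needs at most $R_1=\bO(adW_0^2\ln W_0)$. The higher levels share a single mini-slot, again by periodic allocation, because
\[\sum_{k\ge2}\frac{R_kS_k}{W_k}\le\sum_{k\ge1}\frac{2105\,ad\ln W_k}{W_k}\le1 .\]
With the mini-slots for confirmation and for {\sf BAND SPLIT}, we get $m=JR_0+R_1+3=\bO((ad/\eta)^8)$.

Different windows, at the same or at different levels, use disjoint mini-slots and data slots. Two interfering jobs cannot be placed at one position: simultaneous attempts collide, and a later attempt collides with the repeated exchange. The radio constraint is enforced by Step~4 at level $0$, by the radios that placed jobs keep at higher levels, and by the coloring in reserve slots. So every activated set is a schedule.

\subsection{Proof of Lemma~\ref{lem:learn}}

Let $\bar\Lambda$ be the set of vectors $g\ge0$ for which some $y\ge0$ satisfies
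\begin{equation}\label{eq:relax}
\sum_{l\in L_h}r_ly_l\ge g_h,\quad\sum_{l'\in I_l}y_{l'}\le\beta,\quad\sum_{l'\ni v}y_{l'}\le K
\end{equation}
for all $h,l,v$. Averaging over schedules shows that $\Lambda\subseteq\bar\Lambda$. By hypothesis there is thus a vector $y^*$ whose loads~\eqref{eq:loads} are at most $1-\eta$ and which has $\sum_{l\in L_h}r_ly^*_l\ge\lambda_h+\epsilon$. In particular, $\lambda_h+\epsilon\le Kr$. Let $z^*_h$ be the probability vector proportional to $(r_ly_l^*)_{l\in L_h}$. In every accurate epoch, $Bz^*\le(1-\eta)\one$.

The entries of $B$ are at most $\mu Kr$. Each row has at most $D$ nonzero entries, and each column has at most $D+2\le3D$. So $\|B\|^2\le3(D\mu Kr)^2$, that is, $\gamma\|B\|^2\le\eta/4$.

Consider an accurate epoch with $p\ge1$ flags, and let $z'$ be the updated vector. A flagged load exceeds $1-3\eta/4$. Since projection does not increase the distance to $z^*$,
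\begin{align*}
&\|z'-z^*\|^2-\|z-z^*\|^2\\
&\quad\le-2\gamma f^{\top}(Bz-Bz^*)+\gamma^2\|B\|^2p\\
&\quad\le-\gamma\eta p/2+\gamma\eta p/4\le-\gamma\eta/4 .
\end{align*}
Without flags, $z$ does not change. Also $\|z-z^*\|^2\le2H$ always. A run of consecutive accurate epochs therefore contains at most $8H/(\gamma\eta)$ bad ones. If $N$ epochs are inaccurate, then at most $N+8H(N+1)/(\gamma\eta)$ are bad.

It remains to bound $\Ex N^2$. Epoch $i\ge2$ is accurate if $|\hat\lambda_h-\lambda_h|\le\epsilon/8$ for all $h$. Let $t=(i-1)W_*$. The bias of $\hat\lambda_h$ is at most
\[\frac1t\sum_{s=1}^t\sigma_h^2s^{-1/4}\le\frac43\sigma_h^2t^{-1/4},\]
which is at most $\epsilon/16$ once $t\ge(22\max_h\sigma_h^2/\epsilon)^4$. The summands of $\hat\lambda_h$ lie in $[0,t^{1/4}]$. For such $t$, Hoeffding's inequality bounds the probability of an inaccurate epoch by $2H\exp(-\epsilon^2\sqrt t/128)$. Since $N$ is at most one plus the last inaccurate index,
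\[\Ex N^2\le\sum_{i\ge0}(i+1)^2\Pr(\text{epoch $i$ is inaccurate}),\]
and this sum is polynomially bounded.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:fail}}

Call the given job {\em tagged}. Put $x_l=\lambda_hz_l$ on links of direct hops and $x_l=(1+\eta/4)y_l$ on all other links. In a good epoch all loads are at most $1-\eta/2$, so
\begin{equation}\label{eq:x}
\sum_{l'\in I_l}x_{l'}\le\frac{\alpha\beta}\mu,\qquad\sum_{l'\ni v}x_{l'}\le\frac{\alpha K}\mu
\end{equation}
for every link $l$ of a hop and every node $v$. In particular $x_l\le1$, so a paced link creates jobs at rate exactly $x_l$.

A {\em source} is a pair (direct hop, slot) or (paced link, slot). Sources are independent, and each creates at most $a$ jobs. The conditioning affects only the source of the tagged job.

\smallskip
{\bf Level $0$.} There is nothing to prove if this level is skipped, so assume that it is used. Then $\beta/\mu\ge3/5$ and $\alpha\ge7/8$, so $W_0/2\le S_0\le W_0$. Every job gets a ticket, and we may regard each direct job as drawing its own link independently. Condition on the link $l$ of the tagged job.

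Let $N_l$ count the jobs of the window on links of $I_l$, and let $N_v$ count those at an end $v$ of $l$. Apart from at most $a\le\xi W_0$ jobs of the tagged source, each count is a sum of independent variables in $[0,a]$. Its variance is thus at most $a$ times its mean. By~\eqref{eq:x} and Chebyshev's inequality, each of the three bounds
\begin{equation}\label{eq:counts}
N_l\le\Big(\frac{\alpha\beta}\mu+2\xi\Big)W_0,\quad N_v\le\Big(\frac\alpha\mu+2\xi\Big)KW_0
\end{equation}
fails with probability at most $a/(\xi^2W_0)\le\xi$. We now bound the three ways in which the job can be lost.

{\em An end sits out.} A node has on average at most $dKn_0+KW_0+a\le3adKW_0$ incoming tickets and outgoing jobs. An end of $l$ sits out only if at least $K$ other bands on its list fall in the class of the band of $l$. By Markov's inequality, this happens at either end with probability at most $6adW_0/J\le\xi$.

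{\em The job is not placed.} Suppose that both ends take part and~\eqref{eq:counts} holds. In each round, at least $\xi W_0\ge\xi S_0$ positions are neither held nor tried by another job on $I_l$. The tagged job succeeds if it picks one of them. So it fails in all rounds with probability at most $(1-\xi)^{R_0}\le\xi$.

{\em The job is dropped in Step 4.} A node has at most one placed job per band and position, so this cannot happen if $K\ge M$. Assume $K<M$, and hence $\beta\ge3$.

Condition on all jobs, ticket links and classes, with~\eqref{eq:counts} holding. This fixes which nodes take part in each band. Each band has its own radio at each such node, so the negotiations of different bands are independent. The law of each negotiation is invariant under permutations of the positions.

Condition also on the negotiation in the band of $l$, with the tagged job placed at position $i$, and on its rank $\tau$. Let $N_{v,j}$ be the number of jobs at $v$ in another band $j$. By symmetry, band $j$ places a job of lower rank at $v$ in position $i$ with probability at most $\tau N_{v,j}/S_0$. These events are independent over $j$. A union bound over sets of $K$ bands shows that $v$ drops the tagged job with probability at most $(\tau N_v/S_0)^K/K!$.

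By~\eqref{eq:counts}, $N_v/(KS_0)\le s:=1/\beta+4\xi$. Integrating over $\tau$ and adding the two ends gives the bound
\[\frac{2K^Ks^K}{(K+1)!}\le e^{K-1}s^K\le\phi+50\xi .\]
For the first inequality, $2K^K/(K+1)!$ equals $1$ at $K=1$, and its successive ratios are less than $e$. For the second, when $0\le s\le1/3+4\xi$ the derivative of $e^{K-1}s^K$ is
\[K(es)^{K-1}\le\frac1{1-es}\le12.5 .\]

The total failure probability is at most $3\xi+\xi+\xi+\phi+50\xi=\delta_0$.

\smallskip
{\bf Level $k\ge1$.} Assume the lemma for $k-1$, and let $w=W_{k-1}$. We first bound the amount of traffic that reaches level $k$.

{\em Claim.} Give each job a weight in $[0,1]$ that depends only on its hop, if it is direct, or on its link, if it is paced. Suppose that the mean weight created per slot is at most $\rho'\le3$. Let $X$ be the total weight entering level $k$ in the tagged job's window. Then
\begin{equation}\label{eq:claim}
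\Pr(X>\delta_{k-1}\rho'W_k+w^3)\le w^3e^{1-w/a}+e^{-w/128}.
\end{equation}

To prove this, write $X=\sum_iX_i$, with one term for each of the $w^3$ sub-windows of level $k-1$. The $X_i$ are independent, since different sub-windows use disjoint sources, random choices and slots, and the parameters are fixed during the epoch.

Let $V_i\ge X_i$ be the weight created in sub-window $i$. A variable $U\in[0,a]$ satisfies $\Ex e^{U/a}\le\exp((e-1)\Ex U/a)$. Allowing a factor $e$ for the tagged source, we get
\[\Pr(V_i>8w)\le e^{1+(3(e-1)-8)w/a}\le e^{1-w/a}.\]
By the induction hypothesis, $\Ex X_i\le\delta_{k-1}\rho'w$ for every sub-window but that of the tagged job. So $\sum_i\min\{X_i,8w\}$ has mean at most $\delta_{k-1}\rho'W_k+8w$. By Hoeffding's inequality, it exceeds its mean by $w^3/2$ with probability at most $e^{-w/128}$. Since $8w\le w^3/2$, the claim follows.

\smallskip
If the tagged job belongs to a direct hop $h$, apply the claim with weight $1/a$ on $h$, weight $0$ elsewhere, and $\rho'=1$. Outside the exceptional event, at most $n_k$ jobs of $h$ enter the level, so the tagged job has a ticket. Its link $l$ is drawn independently of the lower levels, and we may treat $l$ as fixed. For a paced job, $l$ is fixed already.

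Let $C_{l'}=1$ for $l'\in I_l$. For other links, let $C_{l'}=\min\{1,p/K\}$, where $p$ is the number of ends that $l'$ shares with $l$. By~\eqref{eq:x}, $\sum_{l'}C_{l'}x_{l'}\le\rho$. Apply the claim again with $\rho'=\rho$. This time a paced job on $l'$ has weight $C_{l'}$, and a job of a direct hop $g$ has weight $\sum_{l'\in L_g}z_{l'}C_{l'}$.

Let $Z$ be the sum of $C_{l'}$ over the links of the other jobs that hold tickets at level $k$. Given the lower levels, $Z$ is a sum of independent variables in $[0,1]$ with mean at most $X$. Outside the exceptional event, $X\le\delta_{k-1}\rho W_k+w^3\le4w^4$. Bernstein's inequality then gives
\begin{equation}\label{eq:Z}
Z\le\delta_{k-1}\rho W_k+2w^3
\end{equation}
except with probability $e^{-w^2/9}$.

Fix the tickets, with~\eqref{eq:Z} holding. Consider a round in which the tagged job is unplaced and wakes, given any history of the earlier rounds. Another job on $l'$ obstructs it only by using the same position and either interfering or claiming the same radio. This has probability at most $C_{l'}/S_k$. At most $2dKn_k$ idle tickets have their head at an end of $l$, and each obstructs with probability at most $\theta_k/(KS_k)$. The attempt therefore fails with probability at most
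\[\frac{Z+2dn_k\theta_k}{S_k}=\frac{Z+w^3}{S_k}\le1-\frac{w^3}{S_k}.\]
So the job is unplaced after $R_k$ rounds with probability at most $\exp(-R_k\theta_kw^3/S_k)\le w^{-21}$. The total failure probability is at most
\[2w^3e^{1-w/a}+2e^{-w/128}+e^{-w^2/9}+w^{-21}.\]
Since $w\ge8\cdot10^9$ and $a\le w^{1/3}$, this is at most $w^{-20}=\delta_k$.\hfill$\blacksquare$

\subsection{Bounding the Queues}

The next lemma allows a drift condition to fail at a random set of times.

\begin{lemma}\label{lem:drift}
Let $Q_n\ge0$ be square integrable and adapted to $(\mathcal F_n)$, with $Q_0=0$ and $Q_{n+1}\ge Q_n-\Gamma$. Let $\chi_n\in\{0,1\}$ be adapted, and let $Y=\sum_n\chi_n$. Suppose that $b\ge0$, $s,\Gamma>0$ and
\[\Ex[Q_{n+1}^2-Q_n^2\mid\mathcal F_n]\le b-sQ_n+\Gamma(1+Q_n)\chi_n .\]
Then, for every $N$,
\[\sum_{n<N}\Ex Q_n\le\frac{2bN}s+\frac{2\Gamma+\Gamma^2(1+2\Gamma/s)}s\,\Ex Y^2 .\]
\end{lemma}
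\begin{proof}
Let $U=Q_N^2+s\sum_{n<N}Q_n$. Summing the inequality $Q_n^2-Q_{n+1}^2\le2\Gamma Q_n$ shows that $\max_{n\le N}Q_n^2\le(1+2\Gamma/s)U$. Summing the drift condition then gives
\begin{align*}
\Ex U&\le bN+\Gamma\Ex Y+\Gamma\,\Ex\big[Y\sqrt{(1+2\Gamma/s)U}\big]\\
&\le bN+\Gamma\Ex Y+\tfrac12\Ex U+\tfrac12\Gamma^2(1+2\Gamma/s)\Ex Y^2 .
\end{align*}
Rearrange, using $\Ex U<\infty$ and $Y\le Y^2$.
\end{proof}

Fix a hop $h$. Let $\nu=\lambda_h$ if it is direct and $\nu=2(\lambda_h+\epsilon)$ if it is paced, so that $\nu\le2Kr$. In a good epoch, the jobs that $h$ creates in one slot have mean total capacity at most $\nu$ packets. Note that $W_*$ is polynomial in the parameters of the theorem. Below, $P_1,P_2,P_3$ are polynomially bounded and independent of $T$. A packet can wait in three places.

{\em In the levels.} By Lemma~\ref{lem:fail}, a job of a good epoch stays in the levels for a mean time of at most
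\[4W_1+\sum_{k\ge2}4W_k\delta_{k-1}\le5W_1 .\]
A bad epoch creates at most $aMW_*$ jobs of $h$. Each holds at most $r$ packets and stays at most $4W_*$ slots. By Lemma~\ref{lem:learn}, the levels contribute at most $5W_1\nu T+P_1$ to $\sum_{t<T}\Ex q_h(t)$.

{\em In the reserve queue.} Let $F_i\le aMW_*$ be the number of jobs of $h$ from epoch $i$ that fail at every level. These batches join the queue $W_*$ slots apart, and a nonempty queue loses at least one job between two batches. So its length is dominated by the recursion $Q_{i+1}=(Q_i-1)^++F_i$. As $Q_i$ is an integer,
\[Q_{i+1}^2-Q_i^2\le-Q_i+2Q_iF_i+F_i^2 .\]
Let $\mathcal F_i$ contain the arrivals and random choices that belong to epochs before $i$. If epoch $i$ is good, then Lemma~\ref{lem:fail} gives
\begin{align*}
\Ex[F_i\mid\mathcal F_i]&\le\nu W_*^{-4}\le1/4,\\
\Ex[F_i^2\mid\mathcal F_i]&\le aM\nu W_*^{-3}\le\nu/r .
\end{align*}
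Apply Lemma~\ref{lem:drift} with $s=1/2$, $b=\nu/r$, $\Gamma=(aMW_*)^2$, and $\chi_i$ indicating a bad epoch. Multiply by $W_*$ slots per epoch and $r$ packets per job. By Lemma~\ref{lem:learn}, the contribution is at most $4\nu T+P_2$.

{\em In the entry queue (paced hops only).} Here $Q_{t+1}=(Q_t+A_h(t)-G_t)^+$, where $G_t\le Mr$ is the capacity of the jobs created in slot $t$. Thus
\[Q_{t+1}^2-Q_t^2\le2Q_t(A_h(t)-G_t)+A_h(t)^2+G_t^2 .\]
In a good epoch, given the past, $G_t$ has mean
\[(1+\eta/4)u_h\ge\lambda_h+\eta(\lambda_h+\epsilon)/4\]
and second moment at most $r\nu+\nu^2$. Apply Lemma~\ref{lem:drift} with
\[s=\eta(\lambda_h+\epsilon)/2,\qquad b=\sigma_h^2+r\nu+\nu^2,\]
with $\Gamma=2\lambda_h+\sigma_h^2+(Mr)^2$, and with $\chi_t$ indicating the slots of bad epochs. The contribution is at most
\[\frac4\eta\Big(\frac{\sigma_h^2}{\lambda_h+\epsilon}+2r+4(\lambda_h+\epsilon)\Big)T+P_3 .\]

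{\bf Proof of Part (i):} Add the three contributions. Since $\lambda_h^2\le\sigma_h^2$ and $\epsilon\le1$, we have $\lambda_h+\epsilon\le2\sigma_h^2/(\lambda_h+\epsilon)+2$. This gives the stated bound with $c=\bO(W_1)=\bO((ad/\eta)^{12})$.

{\bf Proof of Part (ii):} A direct hop has no entry queue. The other two contributions total at most $(5W_1+4)\lambda_hT+P_1+P_2$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:lower}}

Take $n$ groups of $\beta$ node-disjoint hops, and join two tails whenever they belong to different groups. Hops of one group do not interfere, hops of different groups do, and a link between two tails interferes with every link. So the interference degree is $\beta$. Serving the groups in turn gives each hop rate $r/n$. Let each hop have Bernoulli arrivals of rate $p=r/(\mu'n)$, so that $\lambda\in\Lambda/\mu'$.

A group receives a packet in a given slot with probability
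\[g=1-(1-p)^\beta\ge\frac{\beta p}{1+\beta p}.\]
Let $Q(t)=\sum_hq_h(t)$. At least $n-Q(t)$ groups are empty at the start of slot $t$. On average, therefore, at least $g(n-\Ex Q(t))$ groups become nonempty in that slot. At most one group is emptied per slot, because at most one is served. Hence
\[g\sum_{t<T}\big(n-\Ex Q(t)\big)\le T+n .\]
Divide by $gT$, let $T\to\infty$, and use $1/g\le1+\mu'n/(r\beta)$.\hfill$\blacksquare$

\end{document}
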